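# A Nearly Tight Lower Bound for Randomized Newton-System Methods on Semidefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many search directions have been proposed for interior-point methods, but the factor $\sqrt n$ in the iteration bound for semidefinite problems of order $n$ has remained. We prove that, up to logarithmic factors, it cannot be lowered by any method that learns the problem only by solving Newton systems. The method may be randomized and may use unlimited memory and computation. If the systems are solved with relative error $\delta\le 1/n$, then $\Omega(\sqrt n/\log^2(1/\delta))$ of them are needed just to halve the gap of a monotone semidefinite complementarity problem, even from a point on the central path. The same bound holds for self-dual linear semidefinite optimization, provided that the scaling operators satisfy a nondegeneracy condition. Nesterov–Todd scalings in wide neighborhoods satisfy it. For $\delta\le n^{-3}$, the full-Newton step algorithm with the square root direction needs at most $6\sqrt n$ systems.

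*2020 Mathematics Subject Classification.* 90C51, 90C22, 90C33, 90C60.

*Key words and phrases.* Semidefinite optimization, Interior-point method, Search direction, Randomized algorithm, Lower bound.

## 1. Introduction

Darvay [3] obtained new search directions for linear optimization (LO) by transforming the centering equations before linearizing them. His square root direction was carried over to symmetric cones by Wang and Bai [20], and to infeasible semidefinite optimization (SDO) by Mansouri, Siyavash and Zangiabadi [12]. Darvay, Papp and Takács [4] showed that this direction reduces each major iteration of Roos's infeasible algorithm [16] to two Newton systems. Their proof needs small barrier updates, whereas in their experiment two systems per iteration sufficed with the barrier parameter halved each time. This raises a natural question. With the best possible directions, how many Newton systems are needed to halve the gap?

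The published lower bounds known to us restrict how the iterates move. Todd and Ye [18] treated a class of long-step algorithms. Deza, Nematollahi and Terlaky [5] and Allamigeon et al. [1, 2] constructed central paths that are hard to follow. Such results do not apply to a method that leaves the path, or that solves auxiliary systems with random right-hand sides. Randomization is a real resource here: Lee and Sidford [11] use it to compute weights that improve the iteration bound for LO.

In this paper we let the method choose the scaling operator and the right-hand side of each system from all previous answers and from random bits. Theorem 7.3 gives a lower bound of order $\sqrt n/\log^2(1/\delta)$, where $\delta\le1/n$ is the permitted error of the linear solver. For monotone semidefinite complementarity problems the scaling operator may be any positive definite operator. For self-dual linear SDO we assume that it is not almost entirely degenerate. As far as we know, this is the first lower bound for randomized methods that matches the exponent $1/2$.

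The result concerns methods that access the data only through Newton systems. Forming a whole projection matrix, as in the recent LO algorithm of Jiang, Kyng and Zöcklein [7], counts as many systems. Our construction uses non-diagonal matrices and does not settle the LO case.

Several ideas come from elsewhere. Chains of hidden directions go back to Nemirovsky and Yudin [14] and were used against randomized methods by Woodworth and Srebro [21]. Hiding vectors in a random matrix, and bounding their overlap with the queries by a change of measure, follows Simchowitz, El Alaoui and Recht [17]. For recent bounds on explicit matrix-vector products in LO, see [6]. A Newton system is more powerful than such a product, since it can pass through an entire linear chain at once. Our chain therefore uses the matrix absolute value of hidden rank-two matrices, which a linear operator cannot compute without knowing them.

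We write $\mathbb S^n$ for the symmetric matrices of order $n$, $d=n(n+1)/2$ for their dimension, and $\langle X,S\rangle=\operatorname{tr}(XS)$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_2$. The orthogonal projection onto a subspace $\mathcal X$ is $\Pi_{\mathcal X}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $n$ is sufficiently large, and a probability is *negligible* if it is $O(n^{-10})$.

Section 2 defines the problem and the class of methods. Section 3 gives the upper bound. Sections 4 and 5 introduce the hard problems and a query game, which is analysed in Section 6. Section 7 proves the lower bound, and Section 8 concludes.

## 2. The Semidefinite Problem

Let $\mathcal F\subset\mathbb S^n\times\mathbb S^n$ be a $d$-dimensional subspace with $\langle x,s\rangle\ge0$ for all $(x,s)\in\mathcal F$. Following Kojima, Shindoh and Hara [9], consider the monotone problem

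$$(CP)\qquad (X,S)\in(I,I)+\mathcal F,\qquad X,S\succeq0,\qquad\langle X,S\rangle=0.$$

The point $(I,I)$ lies on the central path and has gap $n$.

The problem is *self-dual* if $\langle x,s\rangle=0$ on $\mathcal F$, for example if $\mathcal F$ is the graph of a skew-symmetric operator. In that case $\langle X,S\rangle=\operatorname{tr}(X+S)-n$ at feasible points, so $(CP)$ is a linear SDO problem.

Put $a=x+s$ and $b=x-s$. Since $4\langle x,s\rangle=\|a\|^2-\|b\|^2$, we have

$$\mathcal F=\{(x,s):b=\Theta a\} \tag{1}$$

for an operator with $\|\Theta\|_2\le1$. Every such $\Theta$ defines a problem, which is self-dual exactly when $\Theta$ is orthogonal.

A *Newton system* has the form

$$(\Delta X,\Delta S)\in\mathcal F,\qquad H\Delta X+\Delta S=R, \tag{2}$$

where $R\in\mathbb S^n$ and $H$ is a linear operator with $\langle Z,HZ\rangle>0$ for $Z\ne0$. We also allow *adjoint* systems, in which $\Theta$ is replaced by $\Theta^T$. Predictor, corrector [13] and centering steps have the form (2). Feasibility steps reduce to it after translation by a known multiple of $(I,I)-(X,S)$.

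In the variables $a,b$ the second equation of (2) reads

$$a=\Gamma b+a_0,\qquad \Gamma=(I+H)^{-1}(I-H),\qquad a_0=2(I+H)^{-1}R, \tag{3}$$

and $\|\Gamma\|_2<1$.

A *$\delta$-solution* of (2) satisfies the second equation exactly and lies within distance $\delta\|(\Delta X,\Delta S)\|$ of the subspace. A *$\delta$-solver* is any rule that returns $\delta$-solutions. It may depend on the problem and on earlier requests.

A *Newton method* is a possibly randomized procedure whose only information about $\mathcal F$ comes from a $\delta$-solver. It *succeeds* if it outputs $X,S\succeq0$ with

$$\operatorname{dist}\big((X,S),(I,I)+\mathcal F\big)\le\tfrac1{100} \tag{4}$$

and $\langle X,S\rangle\le n/2$.

The first lemma plays the role of Lemma 6.7 in [4].

**Lemma 2.1** *If $X,S\succeq0$ satisfy (4), then $0.99\operatorname{tr}(X+S)\le n+\langle X,S\rangle+\sqrt n$.*

*Proof.* Let $a=X+S-2I$ and $b=X-S$. By (4), $\|b-\Theta a\|\le0.02$. Hence

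$$\langle X,S\rangle=\operatorname{tr}(X+S)-n+\tfrac14(\|a\|^2-\|b\|^2)\ge\operatorname{tr}(X+S)-n-0.01\|a\|-10^{-4}.$$

Now use $\|a\|\le\operatorname{tr}(X+S)+2\sqrt n$. □

We measure the nondegeneracy of $H$ by

$$\kappa(H)=1-\|\Gamma\|^2/d.$$

If $H$ is self-adjoint, $\kappa(H)$ is the average of $4h/(1+h)^2$ over its eigenvalues $h$. It is then small only when almost all eigenvalues are very small or very large.

The Nesterov–Todd scaling [15] at $X,S\succ0$ is $HZ=W^{-1}ZW^{-1}$, where $W\succ0$ and $WSW=X$.

**Lemma 2.2** *If $\operatorname{tr}(X+S)\le\rho n\sqrt{\lambda_{\min}(XS)}$, then $\operatorname{tr}(W+W^{-1})\le\rho n$ and $\kappa(H)\ge1/(16\rho^2)$.*

*Proof.* We have $W=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\preceq X/\sqrt{\lambda_{\min}(XS)}$. Similarly, $W^{-1}\preceq S/\sqrt{\lambda_{\min}(XS)}$. This gives the trace bound.

Thus at least half of the eigenvalues of $W$ lie in $[1/(2\rho),2\rho]$. At least $d/4$ eigenvalues of $H$ then lie in $[1/(4\rho^2),4\rho^2]$. Finally, $4h/(1+h)^2\ge\min(h,1/h)$. □

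Consider a feasible point with gap between $n/2$ and $n$ in the wide neighborhood $\lambda_{\min}(XS)\ge\gamma\langle X,S\rangle/n$. By the two lemmas, its Nesterov–Todd scaling has $\kappa(H)\ge c\gamma$.

## 3. Feasible Primal-Dual Algorithm

Figure 1 recalls the algorithm with the square root direction [3, 20]. We check that its usual analysis survives inexact solves, so that the upper and lower bounds refer to the same model.

> Let $\theta=1/(8\sqrt n)$.
>
> **begin**
> $\quad(X,S):=(I,I)$; $\mu:=1$;
> $\quad$**while** $\mu>1/2$ **do begin**
> $\qquad\mu:=(1-\theta)\mu$;
> $\qquad$obtain a $\delta$-solution of (2) with $HZ=W^{-1}ZW^{-1}$ and $R=2(\sqrt\mu\,W^{-1}-S)$;
> $\qquad(X,S):=(X,S)+(\Delta X,\Delta S)$;
> $\quad$**end**
> **end.**

FIGURE 1. Full-Newton step algorithm

**Theorem 3.1** *If $\delta\le n^{-3}$, the algorithm succeeds after at most $6\sqrt n$ systems. All of them have $\kappa(H)\ge10^{-3}$.*

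*Proof.* The loop runs at most $6\sqrt n$ times, and always $\mu\ge0.4$. Let $V=W^{-1/2}XW^{-1/2}/\sqrt\mu$ and $\sigma=\|I-V\|$. We show by induction that after each iteration $X,S\succ0$, $\sigma\le1/4$, $\langle X,S\rangle\le\mu n$, and (4) holds.

Under this hypothesis, Lemmas 2.1 and 2.2 give $\operatorname{tr}(W+W^{-1})\le7n$ and $\kappa(H)\ge10^{-3}$. After the update of $\mu$ we have $\sigma\le(1/4+\theta\sqrt n)/\sqrt{1-\theta}\le0.41$. Put

$$D_X=\frac{W^{-1/2}\Delta XW^{-1/2}}{\sqrt\mu},\qquad D_S=\frac{W^{1/2}\Delta SW^{1/2}}{\sqrt\mu},\qquad Q=\frac{D_X-D_S}2.$$

Then $D_X+D_S=2(I-V)$, so the new scaled iterates are $I+Q$ and $I-Q$.

A $\delta$-solution satisfies $\langle\Delta X,\Delta S\rangle\ge-2\delta\|(\Delta X,\Delta S)\|^2$. Therefore

$$\|Q\|^2=\sigma^2-\langle D_X,D_S\rangle\le\sigma^2+C\delta n^2(\sigma^2+\|Q\|^2),$$

which gives $\|Q\|^2\le1/4$. The new iterates are positive definite and have gap $\mu(n-\|Q\|^2)$. Their proximity is $\|I-(I-Q^2)^{1/2}\|\le\|Q\|^2$. Each step increases the distance in (4) by at most $C\delta n$, so (4) also persists. □

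## 4. The Random Problems

Fix $0<\delta\le1/n$ and $n^{-1/4}\le\kappa\le1$. We use small absolute constants $\varepsilon,c_1,c_2\le1/100$, chosen in this order. The constants $C$ and $c$ in the lemmas do not depend on them. Let

$$m=\lfloor(1-\varepsilon)n\rfloor,\qquad\tau=c_1\kappa,\qquad\beta=\frac{\tau}{\sqrt n},\qquad T=\left\lfloor\frac{c_2\tau\sqrt n}{\log(1/\delta)}\right\rfloor,\qquad\eta=\frac\delta{n^2},$$

and assume $T\ge2$. We regard $\mathbb S^m$ as the upper left block of $\mathbb S^n$, with identity $I_m$.

Choose a uniformly random orthonormal system $\xi_1,\xi_1',\dots,\xi_T,\xi_T'$ in $\mathbb R^m$. We call $(\xi_t,\xi_t')$ the *$t$-th pair*. Define

$$u_t=\frac{\xi_t\xi_t^T-\xi_t'\xi_t'^T}{\sqrt2},\qquad w_t=\frac{\xi_t\xi_t^T+\xi_t'\xi_t'^T}{\sqrt2}.$$

Thus $w_t$ is the matrix absolute value of $u_t$. Gram–Schmidt orthonormalization of $-I_m,w_1,\dots,w_{T-1}$ gives

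$$v_0=-\frac{I_m}{\sqrt m},\qquad v_t=\frac{w_t-\sqrt2\,P_t/m_t}{\sqrt{1-2/m_t}},$$

where $P_t=I_m-\sqrt2\sum_{k<t}w_k$ is a projection of rank $m_t=m-2t+2$. Note that $v_t$ depends only on the first $t$ pairs, and that

$$\|v_t-(w_t-\sqrt2\,I_m/m)\|\le C\sqrt T/n=o(\beta)\qquad(t\ge1). \tag{5}$$

Given the pairs, let $O$ be uniformly distributed among the orthogonal operators on $\mathbb S^n$ with

$$Ov_{k-1}=u_k,\qquad k=1,\dots,T.$$

We call $(v_{k-1},u_k)$ the *$k$-th link*. Through (1) we obtain two problems:

- $(SD)$ is the self-dual problem of order $n$ with $\Theta=O$.
- $(MP)$ is the monotone problem of order $m$ with $\Theta=\Pi_{\mathbb S^m}O|_{\mathbb S^m}$.

A successful output must contain information about the last link.

**Lemma 4.1** *Let $(X,S)$ be a successful output for $(SD)$ or $(MP)$. Let $a=X+S-2I$, where $I$ has the order of the problem. Then $\|a\|\le2n$ and $\langle a,v_{T-1}\rangle\ge\sqrt n/4$.*

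*Proof.* Lemma 2.1 gives $\operatorname{tr}(X+S)\le1.6m$. Hence $\|a\|\le2n$ and $\langle a,v_0\rangle\ge0.4\sqrt m$.

Let $b=X-S$ and $1\le t<T$. We use, in turn, the formula for the traceless matrix $v_t$, the inequalities $X,S\succeq0$, and $\|b-\Theta a\|\le0.02$:

$$\langle a,v_t\rangle\ge\langle X+S,w_t\rangle-2.5\ge\langle b,u_t\rangle-2.5\ge\langle a,v_{t-1}\rangle-3.$$

So $\langle a,v_{T-1}\rangle\ge0.4\sqrt m-3T\ge\sqrt n/4$. □

## 5. A Query Game

In the game of Figure 2, a player asks for slightly perturbed products with $O$ or $O^T$. One link per round is disclosed for free.

> **for** $i:=1$ **to** $T-1$ **do**
>
> 1. The player chooses a matrix $r$ and declares the round *forward* or *backward*.
> 2. The $i$-th link is disclosed.
> 3. In a forward round, the *query* $x_i$ is the normalized component of $r$ orthogonal to $v_0,\dots,v_{i-1},x_1,\dots,x_{i-1}$. Put $\alpha_{ik}=\langle x_i,v_{k-1}\rangle$ for $k>i$.
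> 4. Draw a standard Gaussian vector $\gamma_i=(\gamma_{ik})_{i<k\le T}$. The round is *regular* if $\|\gamma_i\|\le n$ and $\sum_{j\le i}\alpha_{jk}^2\le\beta^2$ for all $k>i$. Otherwise the game stops.
> 5. Let $\hat x_i$ be the normalized component of $x_i$ orthogonal to $v_0,\dots,v_{T-1},x_1,\dots,x_{i-1}$, and let $\hat y_i=O\hat x_i$.
> 6. Let $h_i\in\operatorname{span}(u_1,\dots,u_T,y_1,\dots,y_{i-1})$ be orthogonal to $u_1,\dots,u_i,y_1,\dots,y_{i-1}$ and satisfy $\langle h_i,u_k\rangle=\alpha_{ik}+\eta\gamma_{ik}$ for $k>i$.
> 7. The player receives the *answer* $y_i=h_i+\sqrt{1-\|h_i\|^2}\,\hat y_i$.
>
> In a backward round, exchange $x$ with $y$, $v_{k-1}$ with $u_k$, and $O$ with $O^T$ in steps 3–7.

FIGURE 2. The query game

If the component in step 3 vanishes, a fixed rule chooses a unit vector orthogonal to the listed vectors, using only those vectors.

After round $i$, the player orthonormalizes the lists $v_0,x_1,\dots,v_{i-1},x_i$ and $u_1,y_1,\dots,u_i,y_i$, each in the order written. Let $\mathcal X_i$ be the span of the first list. Let $K_i$ map the first orthonormal system to the second and vanish on $\mathcal X_i^\perp$. We put $K_0=0$.

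**Lemma 5.1** *As long as the rounds $1,\dots,i$ are regular, the game is well defined and the following hold.*

*(a) For each $k$, the vectors $(\langle x_j,v_{k-1}\rangle)_{j\le i}$ and $(\langle y_j,u_k\rangle)_{j\le i}$ have norm at most $(1+o(1))\beta$. The Gram matrices of $(v_0,\dots,v_{T-1},x_1,\dots,x_i)$ and $(u_1,\dots,u_T,y_1,\dots,y_i)$ are $I+o(1)$ in operator norm. Moreover, $\sum_{j\le i}\|h_j\|^2\le CT\beta^2=o(\tau^2)$.*

*(b) Given all pairs and everything before step 5, the new vector $O\hat x_i$ of a forward round is uniform on the unit sphere orthogonal to $u_1,\dots,u_T,y_1,\dots,y_{i-1}$. The symmetric statement holds in a backward round.*

*(c) $\|K_i-O\Pi_{\mathcal X_i}\|_2\le\delta/4$.*

*Proof.* The $x_j$ are orthonormal, and so are the $y_j$. Their inner products with the $k$-th link vanish for $k\le j$, and equal $\alpha_{jk}$ or $\alpha_{jk}+\eta\gamma_{jk}$ for $k>j$. Since $\eta n\sqrt T=o(\beta)$ and $\sqrt T\beta=o(1)$, part (a) follows by induction. So does the existence of $\hat x_i$ and $h_i$.

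The past depends on $O$ only through the links and the relations $O\hat x_j=\hat y_j$, $j<i$. The invariance of the uniform distribution gives (b).

The Gram–Schmidt bases of the two lists in (a) correspond under $O$. Their Gram matrices differ by at most $C\eta n\sqrt T=o(\delta)$ in Frobenius norm.

Near $I$, the Cholesky factor $L$ of a matrix $G=LL^T$ is a Lipschitz function of $G$ in this norm, with an absolute constant. Indeed, $L^{-1}dL$ is triangular, and its sum with its transpose is $L^{-1}dG\,L^{-T}$. Hence $\sum_j\|Ox_j-y_j\|^2=o(\delta^2)$. The same bound, applied to the lists defining $K_i$, gives (c). □

## 6. Analysis of the Game

We use four standard facts [10, 19].

- **(F1)** If $\omega$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\mathbb Ee^{\langle\omega,z\rangle}\le e^{\|z\|^2/(2k)}$.
- **(F2)** A 1-Lipschitz function of a uniform unit vector, or of a uniform orthonormal pair, in $\mathbb R^k$ with $k\ge3$ deviates from its mean by more than $s$ with probability at most $2e^{-cks^2}$.
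- **(F3)** If $g$ is standard Gaussian, $B$ is symmetric and $s\ge1$, then $|g^TBg-\operatorname{tr}B|\le C(\sqrt s\|B\|+s\|B\|_2)$ with probability at least $1-2e^{-s}$.
- **(F4)** The unit sphere of $\mathbb R^k$ has a $\rho$-net with at most $(1+2/\rho)^k$ points.

The first lemma describes a weakly tilted random vector. The comparison of densities in its proof is the one used for sampling in [8].

**Lemma 6.1** *Let $\ell$ be large, and let $A\in\mathbb S^\ell$ have $\|A\|_2\le\rho\le1/10$ and traceless part $A_0$. Let $\xi$ have density proportional to $\exp(\ell\,\xi^TA\xi/2)$ on the unit sphere. If $\|R\|\le1$ and $1\le s\le\sqrt\ell$, then with probability at least $1-Ce^{-s}$,*

$$|\langle R,\ell\,\xi\xi^T-I-A_0\rangle|\le C(s+\rho^2\sqrt\ell).$$

*Proof.* We may assume that $R$ is traceless. Choose $\lambda\in[1-2\rho,1+2\rho]$ so that $\Sigma=(\lambda I-A_0)^{-1}$ has trace $\ell$. Then $\|\Sigma\|_2\le2$ and $\|\Sigma-\lambda^{-1}I-A_0\|_2\le C\rho^2$.

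Let $g\sim N(0,\Sigma)$ and $q(z)=z^T\Sigma^{-1}z$. The density of $g/\|g\|$ is proportional to $q^{-\ell/2}$, and that of $\xi$ is proportional to $e^{-\ell q/2}$. The ratio of the second to the first is proportional to $\psi=(qe^{1-q})^{\ell/2}\le1$.

Both $q(g)$ and $\|g\|^2$ have mean $\ell$ and variance $O(\ell)$. So $|q(g/\|g\|)-1|\le C/\sqrt\ell$ with probability at least $1/2$, and $\mathbb E\psi(g/\|g\|)\ge c$. The law of $\xi$ is therefore at most $C$ times that of $g/\|g\|$.

By (F3), outside an event of probability $4e^{-s}$,

$$|g^TRg-\langle R,A_0\rangle|\le C(s+\rho^2\sqrt\ell),\qquad\big|\|g\|^2/\ell-1\big|\le C\sqrt{s/\ell}.$$

Since $|\langle R,A_0\rangle|\le\rho\sqrt\ell$, division gives the claim. □

Now fix $1\le i\le t\le T$. Condition on the player's random bits and on all pairs except the $t$-th. The *history* is the list $(x_j,y_j)_{j<i}$. For $j<i$ define

$$\begin{aligned}
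&\text{forward:}&& f_j=u_t,&&\mathcal G_j=\operatorname{span}(u_k\ (k\ne t),\ y_1,\dots,y_{j-1}),\\
&\text{backward:}&& f_j=w_t,&&\mathcal G_j=\operatorname{span}(I_m,\ w_k\ (k\ne t,\ k<T),\ x_1,\dots,x_{j-1}).
\end{aligned}$$

Write the $j$-th answer as $z_j+\sqrt{1-\|z_j\|^2}\,\omega_j$, where $z_j\in\mathcal G_j$ and $\omega_j$ is a unit vector in $\mathcal G_j^\perp$. Both are functions of the history, and $\|z_j\|\le\|h_j\|$.

For $\hat\zeta\in\mathbb R^{i-1}$ let

$$Z_f=\sum_{j\text{ forward}}\hat\zeta_j\omega_j,\qquad Z_b=\sum_{j\text{ backward}}\hat\zeta_j\omega_j,$$

$$\Lambda=\exp\Big(d\langle Z_f,u_t\rangle+d\langle Z_b,w_t\rangle-\tfrac d2\|\hat\zeta\|^2\Big).$$

Call $\mathbb P_0$ a *reference law* if the following hold under it. The $t$-th pair has its original conditional distribution and is independent of the history. Each $\omega_j$ is uniform on the unit sphere of $\mathcal G_j^\perp$, given the past and $z_j$. A reference process may be stopped early, in which case it contributes nothing to the expectations below.

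**Lemma 6.2** *Let $E$ be an event, determined by the history and the $t$-th pair, on which all rounds before round $i$ are regular. Then*

$$\mathbb P(E)\le\delta^{-CT}\sup\mathbb E_0[\Lambda\mathbf 1_E], \tag{6}$$

*where the supremum is over reference laws and fixed vectors $\hat\zeta$ with $\|\hat\zeta\|\le2\beta$. For all of these,*

$$\mathbb E_0\Lambda\le2,\qquad\mathbb E_0\Lambda^2\le2e^{4\tau^2n}. \tag{7}$$

*Proof.* Consider a round $j<i$. The projection of its answer onto the span of the undisclosed link vectors on the answer's side is Gaussian with covariance $\eta^2I$, restricted to the regular outcomes.

Intersect this span with $\operatorname{span}(u_k:k\ne t)$ in a forward round, and with $\operatorname{span}(I_m,w_k:k\ne t,\,k<T)$ in a backward round. Call the intersection $\mathcal H$. It does not depend on the $t$-th pair. It has codimension one, except in a backward round with $t=T$, when it is the whole span.

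*The component in $\mathcal H$.* This component determines $z_j$. The Gram matrix of $I_m,w_1,\dots,w_T$ is not random. Hence the mean of the component depends on the $t$-th pair through one number only: $\langle x_j,w_t\rangle$ in a forward round, and $\langle y_j,u_t\rangle$ in a backward round. We call this number the *reading*. The dependence is affine, with Lipschitz constant at most 2.

Round the reading to a multiple of $\eta/n^2$. Since $\|\gamma_j\|\le n$, this changes the Gaussian density by a factor of at most 2.

*The vector $\omega_j$.* In the exceptional case it is already uniform, and we put $\hat\zeta_j=0$. Otherwise let $\zeta_j=\langle\omega_j,f_j\rangle$. The Gaussian coordinate normal to $\mathcal H$ is independent of $z_j$, so the conditional density of $\zeta_j$ is at most $1/\eta$. Given $\zeta_j$, the vector $\omega_j$ is uniform on the corresponding slice of the sphere, by Lemma 5.1(b).

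Put $\nu=\|\Pi_{\mathcal G_j^\perp}f_j\|$. For a uniform unit vector of $\mathcal G_j^\perp$, the inner product with $f_j$ has density at least $(1-\zeta^2/\nu^2)^{d/2}$ at $\zeta$. So the density of $\omega_j$ relative to the uniform law is at most

$$\eta^{-1}(1-\zeta_j^2/\nu^2)^{-d/2}. \tag{8}$$

We estimate (8) along regular rounds. Let $f_j'=u_t$ in a forward round and $f_j'=v_t$ in a backward round. By Lemma 5.1(a) and (5), the projections of $f_j$ and $f_j'$ onto $\mathcal G_j$ have norm at most $C/\sqrt n$. Thus $\nu^2\ge1-C/n$, and

$$|\zeta_j|\le|\langle\omega_j,f_j'\rangle|\le(1+o(1))\Big(|\langle\text{answer}_j,f_j'\rangle|+C\|z_j\|/\sqrt n\Big).$$

Summing separately over forward and backward rounds gives $\|\zeta\|\le(\sqrt2+o(1))\beta$.

Round each $\zeta_j$ to a multiple $\hat\zeta_j$ of $1/d$. Then $\|\hat\zeta\|\le2\beta$. Since $\zeta_j^2\le C/n$, the bound (8) is at most

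$$C\eta^{-1}e^{d\zeta_j^2/2}\le C\eta^{-1}\exp\big(d\hat\zeta_j\langle\omega_j,f_j\rangle-\tfrac d2\hat\zeta_j^2\big).$$

*The change of measure.* Split $E$ according to the sequence of rounded readings and rounded values $\hat\zeta_j$. There are at most $\delta^{-CT}$ such sequences.

For a fixed sequence, define $\mathbb P_0$ by drawing the components in $\mathcal H$ with the prescribed readings, and the $\omega_j$ uniformly. Stop if no unit answer has the required inner products. This is a reference law. On the corresponding part of $E$, the density of $\mathbb P$ relative to $\mathbb P_0$ is at most $(C/\eta)^T\Lambda$. This proves (6).

Finally, apply (F1) round by round, using $\dim\mathcal G_j^\perp\ge d-2T$ and $d\|\hat\zeta\|^2\le4\tau^2n$. This gives (7). □

The next lemma is the central step. To first order, the player learns about a pair only along the answers already received, and the queries are orthogonal to those answers.

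**Lemma 6.3** *For every player, the probability that some round is irregular is negligible.*

*Proof.* The event $\|\gamma_i\|>n$ has probability at most $e^{-n}$. Suppose that round $i$ is the first irregular one, because the condition for link $k$ fails. Then one of the following holds:

$$\sum_{j\le i\text{ forward}}\langle x_j,v_t\rangle^2>\frac{\beta^2}2\quad\text{with }t=k-1\ge i,$$

$$\sum_{j\le i\text{ backward}}\langle y_j,u_t\rangle^2>\frac{\beta^2}2\quad\text{with }t=k>i.$$

Fix $i$, $t$ and one of the two cases, and let $E$ be the resulting event. The queries in the sum are determined by the history and the other pairs. Indeed, a forward query in round $i$ does not use $u_i$, and in the second case $t>i$. So Lemma 6.2 applies. Fix $\mathbb P_0$ and $\hat\zeta$.

By (F1) and a $1/4$-net, outside an event of $\mathbb P_0$-probability $e^{-n}$ we have

$$\|Z\|_2\le C\beta/\sqrt n,\qquad|\langle Z,I_m\rangle|\le C\beta\qquad(Z=Z_f,Z_b). \tag{9}$$

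By (7) and the Cauchy–Schwarz inequality, the exceptional histories contribute at most $e^{-n/4}$ to the right-hand side of (6).

Fix a history satisfying (9), and weight the law of the $t$-th pair by $\Lambda$. The resulting density is proportional to

$$\exp\Big(\tfrac d{\sqrt2}\,\xi_t^T(Z_b+Z_f)\xi_t+\tfrac d{\sqrt2}\,\xi_t'^T(Z_b-Z_f)\xi_t'\Big).$$

Condition also on $\xi_t'$. Let $P$ project onto the subspace of $\mathbb R^m$ orthogonal to the other $2T-1$ vectors, and let $\ell$ be its rank. On this subspace $\xi_t$ has the law of Lemma 6.1, with

$$A=\frac{\sqrt2\,d}{\ell}P(Z_b+Z_f)P,\qquad\|A\|_2\le C\tau.$$

For $Z=Z_b+Z_f$, the matrix $Z-PZP$ has rank at most $C\varepsilon n$. By (9) its norm is at most $C\sqrt\varepsilon\,\beta$. Furthermore, $2d/\ell^2=1+O(\varepsilon)$, $|\operatorname{tr}(PZ)|\le C\beta$, and $\|P/\ell-I_m/m\|=o(\beta)$.

Hence, for every fixed unit matrix $R$, with weighted probability at least $1-Ce^{-s}$,

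$$\Big|\Big\langle R,\ \xi_t\xi_t^T-\frac{I_m}m-\frac{Z_b+Z_f}{\sqrt2}\Big\rangle\Big|\le C\Big(\frac sn+(\tau+\sqrt\varepsilon)\beta\Big).$$

The same holds for $\xi_t'$ with $Z_b-Z_f$.

Take $s=c\tau\sqrt n$ with a small absolute $c$, and take $\varepsilon$ and $c_1$ small. Adding the two estimates and using (5) gives $|\langle R,v_t-Z_b\rangle|\le\beta/8$ for $t<T$. Subtracting them gives $|\langle R,u_t-Z_f\rangle|\le\beta/8$.

In the first case, apply this to a $1/2$-net of the unit sphere in the span $\mathcal Q$ of the forward queries. With weighted probability at least $1-C5^Te^{-s}$,

$$\|\Pi_{\mathcal Q}(v_t-Z_b)\|\le\beta/4.$$

The backward answers are orthogonal to $\mathcal Q$. So, if the earlier rounds are regular,

$$\|\Pi_{\mathcal Q}Z_b\|\le2\sum_j|\hat\zeta_j|\,\|z_j\|=o(\beta).$$

Then $\|\Pi_{\mathcal Q}v_t\|<\beta/2$, and $E$ does not occur. The second case is the same, with $u_t$, $Z_f$ and the backward queries.

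Using $\mathbb E_0\Lambda\le2$, we conclude that

$$\mathbb P(E)\le e^{-n/4}+C\delta^{-CT}5^Te^{-s}\le e^{-s/2}$$

when $c_2$ is small. Since $s\ge cc_1n^{1/4}$, we can sum over $i$, $t$ and the two cases. □

**Lemma 6.4** *Let $\varphi$ be a 5-Lipschitz function of the $i$-th pair that changes sign when $\xi_i$ and $\xi_i'$ are exchanged. The choice of $\varphi$ may depend on the first $i-1$ rounds, the player's random bits and the other pairs. Then $|\varphi(\xi_i,\xi_i')|\le C\tau$, except with negligible probability.*

*Proof.* Take $t=i$ in Lemma 6.2. Under a reference law, $\varphi$ has conditional mean zero. By (F2), $\mathbb P_0(|\varphi|>C\tau)\le2e^{-10\tau^2n}$ for a suitable $C$.

By (6), (7) and the Cauchy–Schwarz inequality, this event occurs together with regular earlier rounds with probability at most $2\delta^{-CT}e^{-3\tau^2n}\le e^{-\tau^2n}$. Lemma 6.3 completes the proof. □

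## 7. The Lower Bound

We now show that a player can solve a Newton system in a few rounds. Consider (3), with an operator $\Gamma$ on $\mathbb S^n$ that satisfies

$$\|\Gamma\|_2<1,\qquad\|\Gamma\|^2\le(1-\kappa)d. \tag{10}$$

Before round $i$, let $K=K_{i-1}$, or $K=K_{i-1}^T$ for an adjoint system. Let $\mathcal X=(\ker K)^\perp$, and let $\mathcal Y$ be the range of $K$. The player computes

$$a=(I-\Gamma K)^{-1}a_0,\qquad r=\Pi_{\mathcal X^\perp}a.$$

The player then submits the *residual* $r$ in a forward round, or in a backward round for an adjoint system, and repeats.

The effect of new information is described by the operator

$$B=\Pi_{\mathcal X^\perp}(I-\Gamma K)^{-1}\Gamma\,\Pi_{\mathcal Y^\perp}.$$

**Lemma 7.1** *We have $\|B\|_2\le1$ and $\|B\|^2\le(1-\kappa)d+2T$.*

*Proof.* Let $f\perp\mathcal Y$, and let $z$ solve $z=\Gamma(Kz+f)$. Then $\|z\|^2\le\|\Pi_{\mathcal X}z\|^2+\|f\|^2$, so $\|Bf\|=\|\Pi_{\mathcal X^\perp}z\|\le\|f\|$.

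If also $\Gamma f\perp\mathcal X$, then $Bf=\Gamma f$. This holds on a subspace of $\mathcal Y^\perp$ of codimension at most $2T$, which gives the second bound. □

**Lemma 7.2** *Except with negligible probability, the following holds for every system treated in this way. After $\lceil C\kappa^{-1}\log(1/\delta)\rceil$ rounds, the current $a$ satisfies $\|Ka-Oa\|\le\delta\|a\|$, with $O^T$ in place of $O$ for an adjoint system.*

*Proof.* By Lemma 6.3 we may assume that all rounds are regular. Round $i$ adds orthonormal vectors $p_1,p_2$ to $\mathcal X$, and their images $o_1,o_2$ to $\mathcal Y$. Here $r\in\operatorname{span}(p_1,p_2)$, and $o_2$ is the answer. By Lemma 5.1(a), $(p_1,o_1)$ is within $C\beta$ of $(v_{i-1},u_i)$ in a forward round, and of $(u_i,v_{i-1})$ in a backward round.

Let $a'$ and $r'$ be the new solution and residual, and put $\lambda_l=\langle p_l,a'\rangle$. Then

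$$\lambda_l=\langle p_l,\ r+\lambda_1Bo_1+\lambda_2Bo_2\rangle,\qquad l=1,2. \tag{11}$$

Moreover, $r'$ is the component of $\lambda_1Bo_1+\lambda_2Bo_2$ orthogonal to $p_1$ and $p_2$.

By Lemma 5.1, $o_2$ is within $\tau$ of a conditionally uniform unit vector in a subspace of dimension at least $d-2T$. So (F2) and Lemma 7.1 give, except with negligible probability,

$$\|Bo_2\|^2\le1-\kappa+C\tau,\qquad|\langle z,Bo_2\rangle|\le C\tau\quad(z=p_1,\,p_2,\,Bo_1,\,v_i). \tag{12}$$

Exchanging $\xi_i$ and $\xi_i'$ negates $u_i$ and fixes $v_i$. Therefore Lemma 6.4 gives

$$\begin{aligned}
&\text{forward:}&&|\langle z,Bu_i\rangle|\le C\tau&&(z=p_1,\,p_2,\,v_i),\\
&\text{backward:}&&|\langle u_i,z\rangle|\le C\tau\|z\|&&(z=r,\,Bo_1).
\end{aligned} \tag{13}$$

The estimate for $\langle v_i,Bu_i\rangle$ is what prevents a single Newton system from running along the chain.

In both cases, (11)–(13) imply $|\lambda_l-\langle p_l,r\rangle|\le C\tau\|r\|$. In a backward round $\langle p_2,Bo_1\rangle$ need not be small, but it multiplies $\lambda_1=O(\tau\|r\|)$. Consequently,

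$$\|r'\|^2\le(1-\kappa+C\tau)\|r\|^2+\kappa\langle p_1,r\rangle^2\le(1+C\tau)\|r\|^2. \tag{14}$$

Let $p_1'$ be the first new vector of the next round. We claim that $|\langle p_1',r'\rangle|\le C\tau\|r\|$. In the backward case this follows from (13) for that round. In the forward case $p_1'$ is orthogonal to $p_1,p_2$ and within $C\beta$ of $v_i$, so it follows from (12) and (13) with $z=v_i$.

Apply (14) to two consecutive rounds. If $c_1$ is small, they multiply $\|r\|^2$ by at most $1-\kappa/2$. After the stated number of rounds we have $\|r\|\le\delta\|r_0\|/4$, where $r_0$ is the first residual for this system.

Let $K^0$ and $B^0$ be the operators at the start of the system. The final $a$ satisfies

$$\Pi_{\ker K^0}\,a=r_0+B^0(K-K^0)a,$$

so $\|r_0\|\le2\|a\|$. Hence $\|r\|\le\delta\|a\|/2$. By Lemma 5.1(c), $K$ differs on $\mathcal X$ from $O$, respectively $O^T$, by at most $\delta/4$, and the claim follows.

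All exceptional probabilities used here are smaller than any power of $1/n$, so they may be summed over the rounds. □

**Theorem 7.3** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $0<\delta\le1/n$.*

*(i) Let a randomized Newton method solve at most*

$$\frac{c\sqrt n}{\log^2(1/\delta)}$$

*systems, with arbitrary positive definite operators $H$. Then there are a monotone problem $(CP)$ of order $n$ and a $\delta$-solver for which it succeeds with probability at most $1/n$.*

*(ii) Let $0<\kappa\le1$, and let a randomized Newton method solve at most*

$$\frac{c\,\kappa^2\sqrt n}{\log^2(1/\delta)}$$

*systems, all with $\kappa(H)\ge\kappa$. Then there are a self-dual linear SDO problem of order $n$ and a $\delta$-solver for which it succeeds with probability at most $1/n$.*

*Proof.* We begin with (ii), using $(SD)$. A method that solves no system is covered by the case $\kappa=1$, $\delta=1/n$. So we may assume that the stated number is at least one. Then $\kappa\ge n^{-1/4}$ and $T\ge2$.

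Define a player who runs the method and treats each requested system as in Lemma 7.2. With $b=Ka$, the player passes back

$$(\Delta X,\Delta S)=\Big(\frac{a+b}2,\frac{a-b}2\Big).$$

Equation (3) holds exactly. When the conclusion of Lemma 7.2 holds, the distance to the subspace is at most $\delta\|a\|/\sqrt2\le\delta\|(\Delta X,\Delta S)\|$. These are therefore $\delta$-solutions.

In the exceptional cases, let the solver switch to exact solutions. It is then always a $\delta$-solver, and it agrees with the player except with negligible probability.

For small $c$, at most $T-2$ rounds are used. When the method outputs $(X,S)$, the player submits $a=X+S-2I$ in one more forward round, say round $i$. Then $a\in\mathcal X_i$. If all rounds are regular, Lemma 5.1(a) gives $\|\Pi_{\mathcal X_i}v_{T-1}\|\le2\beta$. By Lemma 4.1, a successful output would satisfy

$$\frac{\sqrt n}4\le\langle a,v_{T-1}\rangle\le2\beta\cdot2n=4\tau\sqrt n,$$

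which is false. So the probability of success is negligible.

The pairs, the operator $O$ and the vectors $\gamma_i$ are independent of the method's random bits. By averaging we can fix them, and (ii) follows.

For (i) we use $(MP)$ with $\kappa=\varepsilon$. Extend each $\Gamma$ from $\mathbb S^m$ to $\mathbb S^n$ by zero. Then $\|\Gamma\|^2\le m(m+1)/2\le(1-\varepsilon)d$, so (10) holds for every $H$.

The computed $a$ lies in $\mathbb S^m$, and we take $b=\Pi_{\mathbb S^m}Ka$. The preceding argument applies unchanged. Every large order $m$ arises from some $n\le2m$, and replacing $\delta$ by $\delta/2$ ensures $\delta\le1/n$. □

For $\delta=n^{-3}$, Theorems 3.1 and 7.3 place the number of systems needed to halve the gap between $c\sqrt n/\log^2n$ and $6\sqrt n$. This holds for monotone problems, and for self-dual problems with $\kappa(H)\ge10^{-3}$. The exponent remains $1/2$ even if each system is solved to $n^{o(1)}$ digits.

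The last result relates the barrier update to the number of steps in a major iteration.

**Corollary 7.4** *Let $\delta\le1/n$ and $0<\theta<1$, and let a Newton method solve at most $k$ systems per major iteration. Suppose that for every monotone problem $(CP)$ of order $n$, every $\delta$-solver and every $j$, the following holds with probability at least $1/2$. After $j$ major iterations the iterates are positive semidefinite, and both their gap and their distance to $(I,I)+\mathcal F$ are at most $n^2(1-\theta)^j$. Then*

$$\frac k\theta\ge\frac{c\sqrt n}{\log^3(1/\delta)}.$$

*Proof.* The method succeeds with probability at least $1/2$ after $\lceil3\theta^{-1}\log n\rceil$ major iterations. Apply Theorem 7.3(i). □

## 8. Conclusion

For inverse polynomial solver error $\delta\le n^{-3}$, we have determined, up to a factor $O(\log^2n)$, how many Newton systems a randomized method needs to halve the gap of a monotone semidefinite complementarity problem. In this model no search direction, corrector scheme or random sampling improves on the exponent attained by the square root direction. In particular, a bounded number of centering steps cannot support a constant barrier update in the worst case. The same conclusions hold for self-dual linear SDO with nondegenerate scalings.

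The proof does not cover exactly solved systems, degenerate scalings in the linear case, or LO. Nor does it show that the cost of one halving must be paid again for each later halving.
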